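\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[a4paper,hscale=0.72,vscale=0.78,centering]{geometry}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{coroll}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Dimension-free sequential Monte Carlo]{Dimension-free sequential
Monte Carlo for Gibbs measures with small two-replica clusters}
\author{Claude}
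\date{Autonomous unpublished manuscript}

\begin{abstract}
We introduce a sequential Monte Carlo method for evolving Gibbs measures in
which selection copies only a random cluster of sites from one particle to
another. We consider finitely many spin values, pair interactions on a graph of
bounded degree, and local energies that change at bounded speed for a finite
time. We assume an exponential moment bound for the clusters formed by two
independent equilibrium samples. With a suitable cutoff on cluster sizes, the
error of $N$ particles, averaged over the sites, is then at most
$CN^{-\gamma}$, where $C$ and $\gamma>0$ do not depend on the number of sites.
The interaction need not be weak, and no Markov chain is required to mix. The
exponent is small and decreases with time; an example shows that some decrease
is unavoidable. We verify the assumption for the Ising ferromagnet on finite
subgraphs of $\Z^D$ along paths that avoid the coexistence line and the critical
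point. We also verify it at every positive temperature for ferromagnets in a
uniformly positive field on graphs of bounded degree and, on average over the
disorder, for the Gaussian random field Ising model on the two-dimensional torus.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Evolving Gibbs measures}\label{sec:setting}
Let $G=(V,E)$ be a graph with $d$ vertices and degrees at most $\Delta$, where
$\Delta\ge2$, and let $\Sigma$ be a set of $q\ge2$ spin values. We write $\cA$
for the family of all single vertices and all edges, regarded as subsets of $V$.
For $t\in[0,T]$ consider the probability measures on $\Sigma^V$ given by
\begin{equation}\label{eq:mu}
\mu_t(x)=\frac1{Z_t}\prod_{A\in\cA}\psi_{A,t}(x),\qquad
\psi_{A,t}=\psi_{A,0}\,\exp\Big(-\int_0^tH_{A,s}\,ds\Big).
\end{equation}
The functions $\psi_{A,0}\ge0$ and $H_{A,s}$ depend only on the spins in $A$,
and $H_{A,s}$ is piecewise continuous in $s$. We fix the time scale by requiring
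\begin{equation}\label{eq:speed}
\osc(H_{A,s}):=\max H_{A,s}-\min H_{A,s}\le1 .
\end{equation}
The initial weights are arbitrary subject to $Z_0>0$. In particular they may
contain hard constraints. The measures $\mu_t$ have a common support $S$. With
$H_t=\sum_AH_{A,t}$ and $\ip f\mu=\sum_xf(x)\mu(x)$, we have
\begin{equation}\label{eq:evol}
\frac{d}{dt}\ip f{\mu_t}=-\cov_{\mu_t}(H_t,f),\qquad
\log\frac{Z_t}{Z_0}=-\int_0^t\ip{H_s}{\mu_s}\,ds .
\end{equation}

A sequential Monte Carlo (SMC) method starts from $N$ independent samples of
$\mu_0$, which is often a product measure, and transforms them into approximate
samples of $\mu_t$. The purpose of this paper is to give a condition on the
measures alone under which this is possible with a number of particles, and an
amount of work per site, that do not depend on $d$.

\subsection{Global and local particle systems}\label{sec:systems}
For $B\subseteq V$ let $B^+$ consist of $B$ and its neighbours. Let $\cL_t$ be
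generators on $S$, piecewise continuous in $t$, with $\mu_t\cL_t=0$. We assume
that they change one spin at a time, and that the rates at a site $v$ depend only
on the spins in $\{v\}^+$ and sum to at most one. Each particle performs these
Markov chain Monte Carlo (MCMC) moves with an intensity $\lambda\ge0$. The value
$\lambda=0$ is allowed throughout.

In the particle system analysed by Eberle and Marinelli \cite{EM}, see also
\cite{DMM}, the MCMC moves are supplemented by the following selection rule:
\begin{equation}\label{eq:global}
\text{particle $x^i$ is replaced by a copy of $x^j$ at rate }\
\frac1N\big(H_t(x^i)-H_t(x^j)\big)^+ .
\end{equation}
We call this \emph{global selection}. The rule involves only two particles and
the difference of their energies. This suggests applying it to each term
$H_{A,t}$ separately and copying only the spins near $A$. Copying a fixed region
would damage the interaction across its boundary, so we let the two particles
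determine the region.

Given $x,y\in S$ and an edge $uv$, put
\[
w_{uv}=\psi_{uv,t}(x_u,x_v)\,\psi_{uv,t}(y_u,y_v),\qquad
w'_{uv}=\psi_{uv,t}(x_u,y_v)\,\psi_{uv,t}(y_u,x_v).
\]
Declare the edges \emph{open} independently, with probabilities
\begin{equation}\label{eq:bond}
p_{uv}(x,y)=\big(1-w'_{uv}/w_{uv}\big)^+ .
\end{equation}
An edge can be open only if $x$ and $y$ differ at both of its endpoints. The
\emph{clusters} are the connected components of the graph of open edges,
isolated vertices included. Let $C(B)\supseteq B$ be the union of the clusters
that meet $B$. Let $x[C,y]$ be the configuration equal to $y$ on $C$ and to $x$
elsewhere. For a cutoff $L\in(0,\infty]$ define
\begin{equation}\label{eq:Q}
Q_t^L(x,y;z)=\sum_{A\in\cA}\big(H_{A,t}(x)-H_{A,t}(y)\big)^+\,
\P\big(|C(A)|\le L,\ x[C(A),y]=z\big),
\end{equation}
where the probability refers to the edge states. Lemma \ref{lm:swap} below shows
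that only $z\in S$ can occur. Given cutoffs $L_t$, the \emph{cluster particle
system} $X_t=(X^1_t,\dots,X^N_t)$ is the Markov process on $S^N$ with initial law
$\mu_0^{\otimes N}$ and generators
\begin{equation}\label{eq:gen}
\cL^N_t\varphi(\mathbf x)=\lambda\sum_{i=1}^N\cL_t^{(i)}\varphi(\mathbf x)
+\frac1N\sum_{i,j=1}^N\sum_{z}Q_t^{L_t}(x^i,x^j;z)
\big(\varphi(\mathbf x^{i\to z})-\varphi(\mathbf x)\big).
\end{equation}
Here $\cL_t^{(i)}$ acts on the $i$-th particle, and $\mathbf x^{i\to z}$ is
$\mathbf x$ with that particle replaced by $z$. We write
$\eta^N_t=N^{-1}\sum_i\delta_{X^i_t}$. To simulate selection one attaches a clock
of rate one to each pair $(i,A)$. When it rings, one picks $j$ uniformly and
explores $C(A)$, stopping if its size exceeds $L_t$.

\subsection{Dependence on the dimension}
Importance sampling typically requires exponentially many samples in high
dimension \cite{BBL}. The usual remedy in SMC is to make the MCMC moves do more
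of the work as $d$ grows. For product measures, the bounds of \cite{EM} ask for
$N$ and $\lambda$ of order $d$, and Beskos, Crisan and Jasra \cite{BCJ} obtain
stability with a number of MCMC steps of order $d$. Recent complexity bounds under
mixing assumptions can be found in \cite{LCV}. For multimodal targets, global
mixing can be replaced by mixing within the modes and control of their masses
\cite{EM,HIS,MS,Sch}. In a spatially extended system, however, both the number of
modes and the factors by which their masses change can be exponential in $d$.
Proposition \ref{prop:global} below shows that the difficulty lies in the rule
\eqref{eq:global} itself. In a product example with fixed $\lambda$, a
subexponential population does not remove the bias of independent particles.

Rebeschini and van Handel \cite{RvH,RvH2} showed, in the context of filtering,
that resampling in separate blocks gives errors that are uniform in the dimension
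and in time. Their proofs rest on comparison theorems of Dobrushin type and
require weak spatial interactions. For a block $K$, the bound is the sum of a bias
that decays with the distance to $\partial K$ and a term $e^{C|K|}N^{-c}$. On
lattices of dimension at least two, the optimized bound decays more slowly than
any power of $N$.

Our main result, Theorem \ref{thm:main}, needs neither weak interactions nor
mixing. Its hypothesis, condition \eqref{eq:H}, is an exponential moment bound for
the clusters of two \emph{independent equilibrium} samples. It makes no reference
to dynamics or to worst-case boundary conditions, and it only has to hold on
average over the sites. The conclusion is that, with suitable cutoffs and on a
finite time interval, the error per site decays like a power of $N$, uniformly in
$d$. Theorem \ref{thm:ising} establishes the hypothesis for several strongly
interacting models. For the homogeneous Ising ferromagnet on boxes of $\Z^D$ with
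free boundary, it holds exactly off the closed half-line of phase transitions.

The clusters \eqref{eq:bond} are classical. Exchanging them between two replicas
goes back to Swendsen and Wang \cite{SW}, Chayes, Machta and Redner \cite{CMR} and
Houdayer \cite{Hou}. Van den Berg \cite{vdB} used such an exchange to prove
uniqueness of Gibbs measures. Cluster exchanges have been used in population
annealing as MCMC moves, with the resampling step left global \cite{KM,OIH}.
Related nonlinear dynamics without selection are studied in \cite{CS}. To our
knowledge, the observation that these clusters localize the \emph{selection} step
exactly (Proposition \ref{prop:exact}) is new.

The closest use of an equilibrium hypothesis is due to Galanis and
\v{S}tefankovi\v{c} \cite{GS}. They derive weak Poincar\'e inequalities from
small, tree-like disagreement components of two independent samples, and they
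sample phases of several models on random regular graphs in $d^{3/2+o(1)}$ steps.
Our method is different and needs no tree structure. Its cost is linear in $d$ at
a fixed accuracy per site, but for sampling in total variation it gives a
polynomial of much larger degree. For the ferromagnets treated below, efficient
samplers of other kinds are known \cite{CZ,DSS,EEGP,JS}. There the new point is
that resampling alone suffices, with a population of bounded size.

\subsection{Outline}
Section \ref{sec:main} contains the results and examples. Section \ref{sec:swap}
treats the exchange symmetry and its first consequences. The error bound is proved
in Section \ref{sec:proof}, and the cluster estimates for ferromagnets in Section
\ref{sec:ising}. The appendix contains the lower bound for global selection.

\section{Main results}\label{sec:main}
The assumptions of Sections \ref{sec:setting} and \ref{sec:systems} are in force
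throughout. We denote by $\bP_t$ and $\bE_t$ the law and expectation of two
independent samples $x,y$ of $\mu_t$ together with the edge states
\eqref{eq:bond}. Let $\cB$ be the family of non-empty connected subsets of $V$. We
often use the following standard fact \cite[Lemma 2.1]{BCKL}:
\begin{equation}\label{eq:animals}
\text{a given vertex lies in at most $(e\Delta)^k$ connected sets of size $k$.}
\end{equation}

\subsection{An exact evolution equation}
Without a cutoff, cluster selection reproduces the evolution \eqref{eq:evol},
whatever the strength of the interaction.

\begin{prop}\label{prop:exact}
For all $f:S\to\mathbb R$ and $t\in[0,T]$,
\[
\sum_{x,y,z}\mu_t(x)\mu_t(y)\,Q^\infty_t(x,y;z)\big(f(z)-f(x)\big)
=-\cov_{\mu_t}(H_t,f).
\]
\end{prop}

The proof is in Section \ref{sec:swap}.

\subsection{A dimension-free error bound}
Our hypothesis is that there are constants $a\in(0,1]$ and $b\ge1$ such that
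\begin{equation}\label{eq:H}
\frac1d\sum_{B\in\cB}e^{-b|B|}\ \bE_t\big[e^{a|C(B)|}\big]\le1
\qquad\text{for all }t\in[0,T].\tag{H}
\end{equation}
By \eqref{eq:animals}, it holds with $b=b_0+\log(2e\Delta)$ whenever
\begin{equation}\label{eq:Hunif}
\bE_t\big[e^{a|C(B)|}\big]\le e^{b_0|B|}\qquad\text{for all }B\in\cB,\ t\in[0,T].
\end{equation}

\begin{thm}\label{thm:main}
Assume \eqref{eq:H}. Let $N\ge2$, and choose
\begin{equation}\label{eq:cutoff}
\kappa\ge\frac{32\,b\,(\Delta+1)^2}{a^2}+\frac{8\lambda\Delta}{a},\qquad
L_t=\frac{e^{-\kappa t}\,\log N}{4\log(e\Delta q)} .
\end{equation}
Then the cluster particle system can be coupled with independent processes
$Y^1,\dots,Y^N$, each having law $\mu_t$ at time $t$, so that for all $i$ and
$t\in[0,T]$
\begin{equation}\label{eq:main}
\frac1d\sum_{v\in V}\P\big(X^i_{t,v}\ne Y^i_{t,v}\big)\ \le\
\varepsilon^N_t:=e^{2b}N^{-\gamma_t},\qquad
\gamma_t=\frac{a\,e^{-\kappa t}}{8\log(e\Delta q)} .
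\end{equation}
The weights $\psi_{A,t}$ may also be random. The processes are then constructed
conditionally on the weights, and both \eqref{eq:H} and \eqref{eq:main} include
the average over the weights.
\end{thm}

\begin{coroll}\label{cor:est}
Under the assumptions of Theorem \ref{thm:main}, the following holds for
$t\in[0,T]$.
\begin{itemize}
\item[(i)] If each $f_A$ depends only on the spins in $A$ and $\osc(f_A)\le1$, then
\[
\frac1d\sum_{A\in\cA}\E\big|\ip{f_A}{\eta^N_t}-\ip{f_A}{\mu_t}\big|
\le2(\Delta+1)\,\varepsilon^N_t .
\]
\item[(ii)] The estimate of the free energy per site satisfies
\[
\frac1d\,\E\Big|\log\frac{Z_t}{Z_0}+\int_0^t\ip{H_s}{\eta^N_s}\,ds\Big|
\le2(\Delta+1)\,t\,\varepsilon^N_t .
\]
\item[(iii)] For $k\le N$, the total variation distance between the law of
$(X^1_t,\dots,X^k_t)$ and $\mu_t^{\otimes k}$ is at most $kd\,\varepsilon^N_t$.
\end{itemize}
For random weights these bounds hold on average over the weights.
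\end{coroll}

Both statements are proved in Section \ref{sec:proof}.

\begin{rmk}
(i) Fix $a,b,\Delta,q,\lambda,\kappa$ and $T$. Apart from drawing the initial
samples, a simulation takes $O(dN\log N)$ local operations in expectation. An
error $\varepsilon$ per site therefore costs $d\,\varepsilon^{-O(1)}$ operations.
An error $\varepsilon$ in total variation, or in $\log(Z_T/Z_0)$, costs
$(d/\varepsilon)^{O(1)}$.

(ii) If $a$ and $b$ are unknown, one can take $\kappa=(2T)^{-1}\log L_0$. This is
admissible as soon as $N$ exceeds a threshold independent of $d$, and it gives
$\varepsilon^N_T=e^{2b}\exp(-a\sqrt{L_0}/2)$.
\end{rmk}

For soft interactions it is enough to control one component of the set where two
samples differ. Let $\mathcal D(v)$ be the component of $v$ in
$\{u:x_u\ne y_u\}$, taken to be empty if $x_v=y_v$.

\begin{lemma}\label{lm:dis}
Suppose that for all $t\in[0,T]$ the conditional $\mu_t$-probability of any spin
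value at any site, given all other spins, is at least $\alpha>0$. Suppose also
that $d^{-1}\sum_v\bE_t[e^{a|\mathcal D(v)|}]\le M$ for all $t\in[0,T]$ and some
$a\in(0,1]$. Then \eqref{eq:H} holds with $b=\log(2e\Delta M\alpha^{-2})$.
\end{lemma}

\subsection{Cluster bounds for ferromagnets}
Let $\Sigma=\{-1,1\}$ and
\begin{equation}\label{eq:ising}
\mu(x)\propto\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v+\sum_{v\in V}h_vx_v\Big),
\qquad J_{uv}\ge0 .
\end{equation}
We drop the time index. The symbol $\langle\cdot\rangle_g$ denotes expectation in
the model with the same couplings and with external fields $g$.

\begin{thm}\label{thm:ising}
The bound $\bE[e^{a|C(B)|}]\le e^{b_0|B|}$ holds for all $B\in\cB$ in each of the
following cases.
\begin{itemize}
\item[(a)] The zero-field susceptibility satisfies
$\max_u\sum_v\langle x_ux_v\rangle_0\le\chi$, and the fields $h_v$ are arbitrary.
One can take $a=(2(\Delta+1)\chi^2)^{-1}$ and $b_0=2$.
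\item[(b)] The couplings $J_{uv}\ge0$ are arbitrary, and $h_v\ge h$ for all $v$,
where $h\in(0,1]$. One can take $a=h^3/(32(\Delta+1))$ and $b_0=2$.
\item[(c)] The graph is the torus $(\Z/n\Z)^2$, all couplings are equal to some
$\beta\in[0,\bar\beta]$, the $h_v$ are independent centred Gaussian variables with
variance $\sigma^2>0$, and $\bE$ includes the average over the fields. The
constants $a\in(0,1]$ and $b_0$ depend only on $\bar\beta<\infty$ and $\sigma$.
\end{itemize}
\end{thm}

The proof is given in Section \ref{sec:ising}. Let $\beta_c$ be the critical
coupling of $\Z^D$, $D\ge2$.

\begin{coroll}\label{cor:ising}
In each of the following cases $\mu_0$ is a product measure, and Theorem
\ref{thm:main} applies with constants that do not depend on the size of the graph.
\begin{itemize}
\item[(i)] $G$ is a finite subgraph of $\Z^D$, $J_{uv}=\beta_t$ and $h_v=h_t$.
Here $(\beta_t,h_t)_{t\le T}$ is a fixed piecewise $C^1$ path in
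$[0,\infty)\times\mathbb R$ with $\beta_0=0$ and
$|\dot\beta_t|,|\dot h_t|\le1/2$, which does not meet
$[\beta_c,\infty)\times\{0\}$.
\item[(ii)] $G$ has degrees at most $\Delta$, $J_{uv}=t/2$, and the fields are
constant in time and bounded below by a fixed $h>0$. The horizon $T$ is arbitrary.
\item[(iii)] The graph and the fields are as in Theorem \ref{thm:ising}(c),
$J_{uv}=t/2$, the horizon $T$ is arbitrary, and errors are averaged over the
fields.
\end{itemize}
\end{coroll}

\begin{rmk}
(i) Condition \eqref{eq:H} fails on the half-line excluded in Corollary
\ref{cor:ising}(i). Indeed, Lemma \ref{lm:swap} gives
\[
\frac1d\var_\mu\Big(\sum_vx_v\Big)
=\frac2d\sum_v\bE\big[|C(\{v\})|;\,x_v\ne y_v\big].
\]
Under \eqref{eq:H} the right-hand side is at most $2e^b/a$. For $h=0$ and
$\beta\ge\beta_c$ the left-hand side diverges along growing boxes.

(ii) Corollary \ref{cor:ising}(ii) includes expanders at low temperature. There
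the configurations with negative magnetization lie behind a bottleneck. The
Poincar\'e constant of the single-site dynamics is exponential in $d$, and so is
the intensity required by \cite[Theorem 2.6]{EM}. In case (iii), strong spatial
mixing fails at low temperature because of large regions with almost no field.
\end{rmk}

\subsection{Scope and examples}
The first example compares the two selection rules. The second shows that
\eqref{eq:H} does not imply the Monte Carlo rate $N^{-1/2}$. The third has no
monotonicity.

\subsection*{Example 1. Product measures}
Let $\Sigma=\{0,1\}$, $E=\emptyset$ and $\mu_t(x)\propto\exp(t\sum_vx_v)$. The
spins have mean $r_t=(1+e^{-t})^{-1}$. Let $\cL_t$ redraw each spin from its
marginal at rate one. Without selection, the mean spin of a particle solves
$\dot u_t=\lambda(r_t-u_t)$ with $u_0=1/2$, so that $u_t<r_t$ for $t>0$.

\begin{prop}\label{prop:global}
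In this example, the system with global selection \eqref{eq:global} and
$2\le N\le e^d$ particles satisfies
\[
\E\big[X^i_{t,v}\big]\le u_t+(5+t+2\lambda t)\Big(\frac{\log N}{d}\Big)^{1/4}
\qquad\text{for all }i,\ v\text{ and }t.
\]
\end{prop}

For fixed $\lambda$ and $t>0$, global selection thus needs $e^{cd}$ particles even
to halve the bias $r_t-u_t$. The cluster system with $L_t\ge1$ consists here of
$d$ independent one-dimensional systems, and its error does not depend on $d$.

\subsection*{Example 2. A rigid component}
Fix $T>0$ and $N\ge2$. Put $\ell=\lceil2T^{-1}\log(4N)\rceil+1$ and
$d=\lceil\ell e^\ell\rceil$. Let $G$ consist of a path with $\ell$ vertices and of
$d-\ell$ isolated vertices. Take $\Sigma=\{0,1\}$,
$\psi_{uv,t}=1_{\{x_u=x_v\}}$ and $\psi_{v,t}=\exp((t-T/2)x_v)$. For $a=1$ and
$b=2$, the sum in \eqref{eq:H} is at most
$de^{-1}+\ell e^\ell\sum_{k\ge1}e^{-2k}\le d$. Hence \eqref{eq:H} holds.

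The path carries the value $1$ with probability at most $1/(4N)$ under $\mu_0$,
and with probability at least $3/4$ under $\mu_T$. If it carries $0$ in all
initial particles, neither copying nor single-site moves can change this. For any
cutoffs, any $\lambda$ and any coupling, we conclude that
\[
\frac1d\sum_v\P\big(X^i_{T,v}\ne Y^i_{T,v}\big)\ge\frac{\ell}{2d}
\ge\frac1{30}\,(4N)^{-2/T}.
\]
For these values of $a$ and $b$, no bound of the form \eqref{eq:main} can
therefore hold with $\gamma_T>2/T$.

\subsection*{Example 3. Frustrated couplings in a random field}
In \eqref{eq:ising}, allow time-dependent couplings of either sign with
$|J_{uv}|\le J$. Let the fields be independent, identically distributed and
constant in time. Given the fields and all other spins, the replicas differ at
$v$ with probability at most $\pi_v=\min(1,2e^{2\Delta J-2|h_v|})$. Assume that
$\E\pi_v\le e^{-b}$, where $b=\log(4e^2\Delta)$. The replicas differ at all sites
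of $C(B)\setminus B$. Summing over the possible values $F$ of $C(B)$ and averaging
over the fields, we find
\[
\sum_{B\in\cB}e^{-b|B|}\,\bE_t\big[e^{|C(B)|}\big]
\le\sum_{F\in\cB}e^{|F|}\,2^{|F|}e^{-b|F|}\le d\sum_{k\ge1}2^{-k}=d .
\]
Thus \eqref{eq:H} holds with $a=1$, although the system may contain arbitrarily
large frustrated regions with weak fields.

\subsection{Open problems}
1) The constants in Theorem \ref{thm:main} are explicit but far too large for
practical use. Our exponent $\gamma_t$ decays exponentially in $t$, whereas
Example 2 only forces a decay like $1/t$. We do not know the correct order, nor
whether the cutoff can be dispensed with.

2) Our results do not cover paths that cross a phase transition. There the method
would have to combine local selection within each phase with global selection
between the phases.

\section{Exchanging clusters}\label{sec:swap}
Let $\omega$ denote the configuration of open edges. The following symmetry
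underlies the algorithms of \cite{CMR,Hou,SW}.

\begin{lemma}\label{lm:swap}
Under $\bP_t$ and conditionally on $\omega$, the law of $(x,y)$ is invariant under
$(x,y)\mapsto(x[K,y],\,y[K,x])$ for every union $K$ of clusters.
\end{lemma}

\begin{proof}
For arbitrary $x,y\in\Sigma^V$, the probability of $(x,y,\omega)$ equals
\begin{equation}\label{eq:joint}
Z_t^{-2}\prod_{v\in V}\psi_{v,t}(x_v)\psi_{v,t}(y_v)
\prod_{uv\text{ open}}(w_{uv}-w'_{uv})^+\prod_{uv\text{ closed}}\min(w_{uv},w'_{uv}).
\end{equation}
The exchange leaves the vertex factors unchanged. If both endpoints of an edge lie
in $K$, or neither does, then $w_{uv}$ and $w'_{uv}$ are unchanged. Any other edge
is closed, and $w_{uv}$ and $w'_{uv}$ trade places.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Fix $A\in\cA$ and let $g=H_{A,t}(x)-H_{A,t}(y)$. The set $C(A)$ is determined by
$\omega$ and contains $A$. The exchange on $C(A)$ therefore preserves $\bP_t$ and
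changes the sign of $g$. It follows that
$\bE_t[g^+f(x[C(A),y])]=\bE_t[g^-f(x)]$, and hence
\[
\bE_t\big[g^+\big(f(x[C(A),y])-f(x)\big)\big]=-\bE_t[g\,f(x)]
=-\cov_{\mu_t}(H_{A,t},f).
\]
Summation over $A$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:dis}]
Let $v\in B\in\cB$, and let $\hat B$ be the component of
$B\cup\{u:x_u\ne y_u\}$ that contains $B$. Then $C(B)\subseteq\hat B$, and
$\hat B$ is determined by the spins outside $B$. Given those spins, $x$ and $y$
differ everywhere on $B$ with probability at least $\alpha^{2|B|}$, and in that
case $\mathcal D(v)=\hat B$. Hence
$\bE_t[e^{a|C(B)|}]\le\alpha^{-2|B|}\bE_t[e^{a|\mathcal D(v)|}]$. By
\eqref{eq:animals}, the left-hand side of \eqref{eq:H} is at most
$M\sum_{k\ge1}(2M)^{-k}$. This is at most one because $M\ge1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We couple the particles with independent copies of the associated nonlinear
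process, as in \cite{Sz}. Two obstacles have to be overcome. First, \eqref{eq:H}
says nothing about the clusters of the actual particles. Second, the sites where
the coupling has failed may be exactly those where the equilibrium clusters are
large.

In the Hamming distance, one such site can affect of the order of $L$ selection
events, each of which changes up to $L$ sites. A growth rate $L^2$ is too large to
be compensated by cluster tails of size $e^{-aL}$. We use a distance in which the
rate is of order $L$. Decreasing $L$ in time then closes the estimate, by a
mechanism similar to that in Yudovich's uniqueness argument \cite{Yu}.

For $L>0$ and $x,y\in S$ define
\[
\rho_L(x,y)=\min\Big\{\sum_{B\in\mathcal F}(L+|B|)\ :\ \mathcal F\subseteq\cB
\text{ covers }\{v:x_v\ne y_v\}\Big\}.
\]
Taking unions of covers shows that $\rho_L$ is a metric. It dominates the Hamming
distance, and it is non-decreasing and Lipschitz in $L$. Since $C(A)$ is connected
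for $A\in\cA$,
\begin{equation}\label{eq:jump}
\rho_L\big(x,x[C(A),y]\big)\le L+|C(A)| .
\end{equation}

Put $\bar Q^L_t(x;z)=\sum_y\mu_t(y)Q^L_t(x,y;z)$. Consider the Markov process on
$S$ that performs the moves $\lambda\cL_t$ and in addition jumps from $x$ to $z$
at rate $\bar Q^\infty_t(x;z)$. We call it the \emph{reference process}. By
Proposition \ref{prop:exact}, \eqref{eq:evol} and $\mu_t\cL_t=0$, the measures
$\mu_t$ solve its forward equation. Started from $\mu_0$, it therefore has law
$\mu_t$ at every time $t$.

We represent selection by random maps. Fix $t$, write $L=L_t$, and let $\xi$ and
$\xi_{uv}$, $uv\in E$, be independent and uniform on $[0,1]$. For a pair $(x,y)$
declare $uv$ open if $\xi_{uv}<p_{uv}(x,y)$, and set
\[
\Psi_A(x,y)=\begin{cases}
x[C(A),y]&\text{if }\xi<H_{A,t}(x)-H_{A,t}(y)\text{ and }|C(A)|\le L,\\
x&\text{otherwise.}\end{cases}
\]
For $Y\in S^N$ let $\hat Q^i(z)=N^{-1}\sum_jQ^L_t(Y^i,Y^j;z)$. The coupled process
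$(X,Y)$ starts from $X_0=Y_0\sim\mu_0^{\otimes N}$ and has the following
transitions.
\begin{itemize}
\item[1.] At a site $v$, the particles $X^i$ and $Y^i$ make the same MCMC moves if
they agree on $\{v\}^+$. Otherwise they make independent moves.
\item[2.] For each $(i,j,A)$, at rate $1/N$, fresh uniform variables are drawn and
$X^i$ jumps to $\Psi_A(X^i,X^j)$. The state $z=\Psi_A(Y^i,Y^j)$, computed from the
same variables, is proposed to $Y^i$. If $z\ne Y^i$, it is accepted with
probability $\min(1,\bar Q^\infty_t(Y^i;z)/\hat Q^i(z))$.
\item[3.] The particle $Y^i$ jumps alone to $z\ne Y^i$ at rate
$(\bar Q^\infty_t(Y^i;z)-\hat Q^i(z))^+$.
\end{itemize}
The component $X$ has generator \eqref{eq:gen}. A state $z\neq Y^i$ is proposed to
$Y^i$ at rate $\hat Q^i(z)$, so rules 2 and 3 together move $Y^i$ to $z$ at rate
$\bar Q^\infty_t(Y^i;z)$. No two of the $Y^i$ jump simultaneously. They are
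therefore independent copies of the reference process.

The construction is symmetric in the labels. Hence
\[
m(t)=d^{-1}\,\E\big[\rho_{L_t}(X^i_t,Y^i_t)\big]
\]
does not depend on $i$. This function is absolutely continuous, and $m(0)=0$.
Below we abbreviate $\rho=\rho_L$ and $\rho^i=\rho(X^i_t,Y^i_t)$, and we omit the
time index of the particles. Since $L_t$ decreases, the triangle inequality gives,
for almost every $t$,
\begin{equation}\label{eq:drift}
d\,m'(t)\le\E[I_1+I_2+I_3].
\end{equation}
Here $I_1$ is the drift of $\rho^i$ due to rule 1, and
\begin{align*}
I_2&=\frac1N\sum_{j\ne i}\sum_{A\in\cA}
\Big(\rho\big(\Psi_A(X^i,X^j),\Psi_A(Y^i,Y^j)\big)-\rho^i\Big),\\
I_3&=\sum_z\big|\hat Q^i(z)-\bar Q^\infty_t(Y^i;z)\big|\,\rho(Y^i,z).
\end{align*}
The term $I_3$ accounts for rejected proposals and for rule 3. Only the
expectation of $I_2$ matters, so we may use one family of uniform variables,
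independent of $(X_t,Y_t)$, in all its summands.

The first lemma bounds the spread of existing errors.

\begin{lemma}\label{lm:spread}
We have $\E[I_1]\le2\lambda\Delta\,d\,m(t)$ and
\[
\E[I_2]\le d\,\Big(\frac{8b(\Delta+1)^2}{a}\,L\,m(t)
+\frac{4(\Delta+1)}{a}\,Le^{-L}\Big).
\]
\end{lemma}

\begin{proof}
Take an optimal cover for $(X^i,Y^i)$. It remains a cover after an MCMC move at
$v$, unless $v$ lies outside all its sets and is adjacent to one of them. There
are at most $\Delta\rho^i$ such sites. Each is updated at rate at most $2\lambda$,
and adding it to an adjacent set raises the cost by one. This proves the first
bound.

Now fix $j\ne i$. Let $\mathcal F$ be the union of optimal covers for $(X^i,Y^i)$
and $(X^j,Y^j)$, and let $U$ be the union of the sets in $\mathcal F$. In the rest
of the proof, $C(\cdot)$ refers to the clusters of the \emph{reference} pair
$(Y^i,Y^j)$.

Suppose that $C(A)$ does not meet $U^+$. Then the pairs $(X^i,X^j)$ and
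$(Y^i,Y^j)$ coincide on $C(A)^+$. Every edge touching $C(A)$ has the same state
for both pairs. They consequently find the same set $C(A)$, take the same
decision, and copy the same values. The summand of $I_2$ for this $A$ vanishes.

Every other $A$ meets $C(U^+)$, so there are at most $(\Delta+1)|C(U^+)|$ of them.
By \eqref{eq:jump} and the cutoff, $\Psi_A$ moves each of $X^i$ and $Y^i$ by at
most $2L$. The sum over $A$ in $I_2$ is therefore at most
\begin{equation}\label{eq:sumA}
4L(\Delta+1)\,|C(U^+)| .
\end{equation}

Applying $s\le e^s$ to $s=a|C(B)|-b|B|-L$, we obtain for every $B\in\cB$
\[
a|C(B)|\le b|B|+L+e^{-L}e^{a|C(B)|-b|B|}.
\]
Sum this over the distinct sets of the form $B=F^+$ with $F\in\mathcal F$. These
sets are connected, they cover $U^+$, and $|F^+|\le(\Delta+1)|F|$. As $b\ge1$, we
get
\[
a|C(U^+)|\le b(\Delta+1)(\rho^i+\rho^j)+e^{-L}\sum_{B\in\cB}e^{a|C(B)|-b|B|}.
\]
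The last sum no longer involves $X$. The pair $(Y^i,Y^j)$ with its edge states has
law $\bP_t$, so the sum has expectation at most $d$ by \eqref{eq:H}. Inserting
this into \eqref{eq:sumA} gives the second bound.
\end{proof}

The second lemma bounds the rate at which new errors appear.

\begin{lemma}\label{lm:source}
We have $\E[I_3]\le d\,\big(4a^{-1}e^{2b}e^{-aL/2}+8(\Delta+1)Le^{-L}\big)$.
\end{lemma}

\begin{proof}
We use $|\hat Q^i-\bar Q^\infty_t|\le(\bar Q^\infty_t-\bar Q^L_t)
+|\hat Q^i-\bar Q^L_t|$. By \eqref{eq:speed} and \eqref{eq:jump}, the first part
contributes at most
\[
\sum_{A\in\cA}\bE_t\big[2|C(A)|;\,|C(A)|>L\big]
\le\frac4a\,e^{-aL/2}\sum_{A\in\cA}\bE_t\big[e^{a|C(A)|}\big]
\le\frac4a\,e^{-aL/2}e^{2b}d .
\]
The last step uses \eqref{eq:H}, restricted to sets with at most two elements.

For the second part, let $Q_A(x,y;z)\in[0,1]$ be the summand in \eqref{eq:Q} that
belongs to $A$, and condition on $Y^i=x$. If $Q_A(x,\cdot\,;z)$ is not identically
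zero, then $z$ agrees with $x$ outside a connected set of size at most $L$
containing $A$. By \eqref{eq:animals} there are at most $2(e\Delta q)^L$ such $z$,
and each satisfies $\rho(x,z)\le2L$. The $Y^j$ with $j\ne i$ are independent with
law $\mu_t$. For each $A$ and $z$, the conditional expectation of
\[
\Big|\frac1N\sum_jQ_A(x,Y^j;z)-\sum_y\mu_t(y)Q_A(x,y;z)\Big|
\]
is therefore at most $\frac12N^{-1/2}+N^{-1}\le2N^{-1/2}$. Since
$|\cA|\le(\Delta+1)d$, the second part contributes at most
$8(\Delta+1)\,d\,L\,(e\Delta q)^LN^{-1/2}$. Finally,
$N^{1/2}\ge(e\Delta q)^{2L}$ by \eqref{eq:cutoff}, so that
$(e\Delta q)^LN^{-1/2}\le e^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Note that $\varepsilon^N_t=e^{2b}e^{-aL_t/2}$. If $L_t<1$, this exceeds one and
there is nothing to prove. We may thus assume that $L_s\ge1$ for $s\le t$. Put
\[
K_1=\frac{8b(\Delta+1)^2}{a}+2\lambda\Delta,\qquad
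K_2=\frac{12(\Delta+1)+4e^{2b}}{a}.
\]
Since $Le^{-L}\le e^{-L/2}$ and $a\le1$, \eqref{eq:drift} and the two lemmas give
\[
m'(s)\le K_1L_s\,m(s)+K_2\,e^{-aL_s/2}\qquad\text{for almost every }s\le t.
\]
We have $\dot L_s=-\kappa L_s$, and $a\kappa/4\ge K_1$ by \eqref{eq:cutoff}. The
derivative of $e^{aL_s/4}m(s)$ is therefore at most $K_2e^{-aL_s/4}$. Integrating,
\[
e^{aL_t/4}m(t)\le\frac{K_2}{\kappa}\int_{L_t}^{L_0}e^{-al/4}\,\frac{dl}{l}
\le\frac{4K_2}{a\kappa}\,e^{-aL_t/4}\le\frac{K_2}{K_1}\,e^{-aL_t/4}.
\]
As $\Delta\ge2$ and $b\ge1$, we have $K_2/K_1\le\frac12+e^{2b}/18\le e^{2b}$. Thus
$m(t)\le\varepsilon^N_t$, and \eqref{eq:main} follows because $\rho_{L_t}$
dominates the Hamming distance.

Condition \eqref{eq:H} was used twice, and each time its left-hand side entered
the bound linearly. For random weights we may therefore argue conditionally on the
weights and average before applying \eqref{eq:H}.
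\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
Each site belongs to at most $\Delta+1$ members of $\cA$. Replacing the $X^i_t$ by
the $Y^i_t$ therefore changes the left-hand side of (i) by at most
$(\Delta+1)\varepsilon^N_t$. For the independent $Y^i_t$, each summand is at most
$N^{-1/2}\le\varepsilon^N_t$. This proves (i). Part (ii) follows from
\eqref{eq:evol} and from (i) with $f_A=H_{A,s}$, because
$\varepsilon^N_s\le\varepsilon^N_t$ for $s\le t$. Part (iii) is a union bound.
\end{proof}

\section{Proofs of Theorem \ref{thm:ising} and Corollary \ref{cor:ising}}
\label{sec:ising}
Write $\delta_v=(x_v-y_v)/2$ and $\Gamma=\sum_v\delta_v$. For the model
\eqref{eq:ising}, an edge $uv$ is open with probability $1-e^{-4J_{uv}}$ if
$\delta_u=\delta_v\ne0$, and it is closed otherwise. Thus $\delta$ is constant on
clusters. Fix $B\in\cB$ and let
\[
W=\{v\in C(B):\delta_v\ne0\}.
\]
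Then $C(B)=W\cup B$, and $W$ consists of at most $|B|$ clusters. By Lemma
\ref{lm:swap}, given $\omega$ and $W$, the signs of $\delta$ on these clusters are
independent and uniform. Since $\cosh s\ge e^s/2$, we obtain for $\theta\ge0$
\begin{equation}\label{eq:signs}
\bE\Big[\exp\Big(\theta\sum_{v\in W}\delta_v\Big)\,\Big|\,\omega,W\Big]
\ge2^{-|B|}e^{\theta|W|}\ge(2e^\theta)^{-|B|}\,e^{\theta|C(B)|}.
\end{equation}
In parts (a) and (b) we compare this gain, which is linear in $\theta$, with a
cost that is quadratic in $\theta$.

\begin{proof}[Proof of Theorem \ref{thm:ising}(a)]
Ding, Song and Sun \cite[Theorem 1.1]{DSS} proved that, for a ferromagnet on a
finite graph,
\[
\langle x_v\rangle_{g+f}-\langle x_v\rangle_{g-f}
\le\langle x_v\rangle_{f}-\langle x_v\rangle_{-f}
\]
whenever $g\in[-\infty,\infty]^V$ and $f\in[0,\infty]^V$ are not both infinite at
the same site. Take $f$ infinite at $u$ and zero elsewhere. The right-hand side is
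then $2\langle x_ux_v\rangle_0$, and the left-hand side is non-negative by the FKG
inequality. For $R\subseteq V$ let $\phi_R(x)$ be the conditional
$\mu$-expectation of $\frac12\sum_vx_v$ given the spins in $R$. It follows that
changing one spin in $R$ changes $\phi_R$ by at most $\chi$.

We explore $C(B)$ one site at a time. A step reveals the two spins at a new site
and the states of the edges that join it to earlier sites. We begin with the sites
of $B$. Afterwards we choose an unrevealed neighbour of a site already known to
lie in $C(B)$, as long as there is one. Let $R_k$ be the set revealed after $k$
steps. The exploration stops at a time $\tau$ with $R_\tau=C(B)^+$, so
$\tau\le(\Delta+1)|C(B)|$.

The revealed edge states depend only on revealed spins and on independent
randomness. Given the first $k$ steps, $x$ and $y$ are therefore independent, and
each has law $\mu$ conditioned on its values in $R_k$. Hence
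$M_k=\phi_{R_k}(x)-\phi_{R_k}(y)$ is a martingale with $M_0=0$. Given the past,
each increment lies in an interval of length $2\chi$. Hoeffding's lemma and
optional stopping yield
\begin{equation}\label{eq:hoeff}
\bE\big[\exp\big(\theta M_\tau-\theta^2\chi^2\tau/2\big)\big]\le1 .
\end{equation}

All neighbours of $C(B)$ lie in $R_\tau$. By the Markov property of $\mu$,
\[
M_\tau=\sum_{v\in W}\delta_v+\Theta ,
\]
where $\Theta$ depends only on $C(B)$ and on the spins outside $C(B)$. Exchanges
on clusters inside $C(B)$ leave $\Theta$ unchanged. The exchange on
$V\setminus C(B)$ reverses its sign and leaves the first term unchanged. Averaging
over this exchange replaces $e^{\theta\Theta}$ by $\cosh(\theta\Theta)\ge1$. Since
$\tau$ is determined by $\omega$, \eqref{eq:signs} and \eqref{eq:hoeff} give
\[
\bE\Big[\exp\Big(\big(\theta-\tfrac12\theta^2\chi^2(\Delta+1)\big)|C(B)|\Big)\Big]
\le(2e^\theta)^{|B|}.
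\]
Choose $\theta=((\Delta+1)\chi^2)^{-1}$. As $\chi\ge1$, we have
$2e^\theta\le e^2$, and the claim follows with $a=\theta/2$.
\end{proof}

In case (b), conditioning on minus spins destroys the positivity of the fields, so
this exploration is not available. We use instead the Lee--Yang theorem \cite{LY}:
the partition function of a finite Ising ferromagnet does not vanish if all
external fields have positive real part.

\begin{lemma}\label{lm:LY}
Let $\nu$ be a finite Ising ferromagnet with spins $s_k$ and with all fields at
least $h>0$. Let $\nu^+$ be $\nu$ conditioned on $n$ prescribed spins being $+1$.
Let $\Gamma=\sum_kc_ks_k$ with real $|c_k|\le1/2$, and suppose that $\Gamma$ has
mean zero under both $\nu$ and $\nu^+$. Then
\[
\big|\log\ip{e^{\theta\Gamma}}{\nu}-\log\ip{e^{\theta\Gamma}}{\nu^+}\big|
\le4n\theta^2/h^3\qquad\text{for }0\le\theta\le h .
\]
\end{lemma}

\begin{proof}
For complex $|\theta|\le h$ add $\theta c_k$ to the $k$-th field. All fields then
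have real part at least $h/2$. Split the partition function as $Z^++Z^-$ according
to the value of one spin. Fixing this spin to $+1$ only increases the real parts
of the other fields, so $Z^+\ne0$. Adding $\zeta$ to the field at this spin shows
that $e^\zeta Z^++e^{-\zeta}Z^-\ne0$ whenever $\operatorname{Re}\zeta>-h/2$. Hence
$|Z^-/Z^+|\le e^{-h}$.

Fix the $n$ spins one after the other. The ratio of the full partition function to
the one with these spins equal to $+1$ is then $\prod_{l=1}^n(1+z_l(\theta))$,
where the $z_l$ are analytic and $|z_l|\le e^{-h}$. We have
$|\log(1+z_l)|\le(e^h-1)^{-1}\le1/h$. The function
\[
F(\theta)=\sum_{l=1}^n\big(\log(1+z_l(\theta))-\log(1+z_l(0))\big)
\]
is therefore analytic and bounded by $4n/h$ on the disc $|\theta|\le h$. For real
$\theta$ it is the difference to be estimated. In particular $F(0)=F'(0)=0$. The
Schwarz lemma gives $|F(\theta)|\le(4n/h)\,|\theta/h|^2$.
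\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ising}(b)]
Let $F$ be a possible value of $W$. The event $\{W=F\}$ is described by four
conditions: the replicas differ on $F$; every site of $F$ is joined to $B\cap F$
by an open path in $F$; the replicas agree on $B\setminus F$; and all edges leaving
$F$ are closed. In \eqref{eq:joint}, a closed edge $uv$ with $u\in F$ and
$v\notin F$ has weight
\[
\min(w_{uv},w'_{uv})=\exp\big(J_{uv}(x_vy_v-1)\big),
\]
which does not depend on the spins in $F$. Given $W=F$, the spins inside and
outside $F$ are thus independent.

The law $\nu_F$ of the outside spins is again an Ising ferromagnet. It lives on
two copies of $V\setminus F$, with extra non-negative couplings between $x_v$ and
$y_v$ for $v$ adjacent to $F$, and with $x_v$ and $y_v$ merged into one spin for
$v\in B\setminus F$. Its fields are at least $h$, and it is symmetric in $x$ and
$y$.

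Put $R=(F\cup B)^+$ and
\[
\Lambda=\bE[e^{\theta\Gamma}],\qquad
\Lambda_F=\Big\langle\exp\Big(\theta\sum_{v\notin F}\delta_v\Big),\nu_F\Big\rangle,
\qquad
\Lambda_F^+=\bE\big[e^{\theta\Gamma}\,\big|\,x=y=1\text{ on }R\big].
\]
Conditioning $\nu_F$ on all spins over $R\setminus F$ being $+1$ gives the same
law outside $R$ as conditioning $\mu\otimes\mu$ on $x=y=1$ on $R$. The sums of the
$\delta_v$ are centred under all these measures, by symmetry. We apply Lemma
\ref{lm:LY} to $\mu\otimes\mu$ and to $\nu_F$, with $n\le2|R|$. Both $\log\Lambda$
and $\log\Lambda_F$ are then within $8|R|\theta^2/h^3$ of $\log\Lambda^+_F$.

The factor $8$ in this estimate can be replaced by $4$, as follows. In the proof
of Lemma \ref{lm:LY}, each of the $n$ summands of the analytic function is a
difference of two logarithms, each of modulus at most $1/h$. That function is thus
bounded by $2n/h$, and the lemma holds with $2n$ in place of $4n$. For
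$\theta=h^3/(16(\Delta+1))$ we conclude that
\[
\Lambda_F\ge\Lambda\exp\big(-8(\Delta+1)|F\cup B|\,\theta^2/h^3\big)
=\Lambda\,e^{-\theta|F\cup B|/2}.
\]
By conditional independence and \eqref{eq:signs},
\[
\Lambda\ge(2e^\theta)^{-|B|}\sum_F\bP(W=F)\,e^{\theta|F\cup B|}\Lambda_F
\ge(2e^\theta)^{-|B|}\,\Lambda\ \bE\big[e^{\theta|C(B)|/2}\big].
\]
Dividing by $\Lambda$ proves the claim with $a=\theta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ising}(c)]
Distances are taken in the maximum norm. For an integer $\ell\ge1$, let $\Box_v$
be the set of sites at distance less than $\ell$ from $v$. Let $\iota_v$ be the
difference of the means of $x_v$ under plus and minus boundary conditions outside
$\Box_v$. It depends only on the fields in $\Box_v$. Ding and Xia \cite{DX} and
Aizenman, Harel and Peled \cite{AHP} proved that, on $\Z^2$, $\E\iota_v$ decays
exponentially in $\ell$ for all $\beta,\sigma>0$. For $\beta=0$ it vanishes. For
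each $\beta$ we can therefore choose $\ell$ with
\begin{equation}\label{eq:finite}
\E\iota_v<\alpha:=(2e^2\Delta')^{-1},\qquad\text{where }\Delta'=(8\ell+3)^2 .
\end{equation}
For fixed $\ell$ this is an open condition on $\beta$. Finitely many values of
$\ell$ thus suffice for $[0,\bar\beta]$. It remains to show that
\eqref{eq:finite} implies
\[
\bE\big[e^{a|C(B)|}\big]\le\alpha^{-|B|}\qquad\text{with }a=(4\ell+1)^{-2}.
\]
This is trivial if $n\le2\ell+1$, so let $n>2\ell+1$.

Let $O_v$ be the event that an open path joins $v$ to the complement of $\Box_v$.
We claim that its probability is at most $\iota_v$, given the fields and both
replicas outside $\Box_v$. The argument is as in \cite{AHP,CMR}. Realize the edge
states by uniform variables. The event $O_v\cap\{\delta_v=1\}$ is increasing in
$x$ and decreasing in $y$. Its probability is therefore largest when $x=1$ and
$y=-1$ outside $\Box_v$. For these boundary conditions, $\delta_v=1$ on $O_v$. Off
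$O_v$, the variable $\delta_v$ is symmetric by Lemma \ref{lm:swap}. The
probability in question then equals the mean of $\delta_v$, which is $\iota_v/2$.
The same bound holds for $O_v\cap\{\delta_v=-1\}$, and the claim follows.

Consider $k$ sites at mutual distances greater than $2\ell$. Their events $O_v$
are conditionally independent given the fields and the spins outside the boxes,
and their variables $\iota_v$ are independent. The averaged probability that all
$k$ events occur is thus at most $\alpha^k$.

Fix $v_0\in B$. Choose a maximal set $P\subseteq C(B)$ that contains $v_0$ and
whose points have mutual distances greater than $2\ell$. Every site of $C(B)$ is
within distance $2\ell$ of $P$, so $a|C(B)|\le|P|$. Since $C(B)$ is connected, $P$
is connected in the graph that joins sites at distance at most $4\ell+1$. This
graph has degrees at most $\Delta'$. At most $|B|$ points of $P$ lie within
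distance $\ell$ of $B$, and $O_v$ occurs at every other point $v\in P$. Summing
over the possible sets $P$ with the help of \eqref{eq:animals}, we get
\[
\bE\big[e^{a|C(B)|}\big]\le\sum_{k\ge1}(e\Delta')^k\,e^k\,\alpha^{k-|B|}
=\alpha^{-|B|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ising}]
In all three cases \eqref{eq:speed} holds and the couplings vanish at time zero.
In case (i), compactness gives an $\epsilon\in(0,\min(1,\beta_c))$ such that, at
each time, $\beta_t\le\beta_c-\epsilon$ or $|h_t|\ge\epsilon$. In the first
situation, Griffiths' inequality bounds the zero-field susceptibility by that of
$\Z^D$ at $\beta_c-\epsilon$, which is finite \cite{ABF}. Theorem
\ref{thm:ising}(a) then applies. In the second situation we use part (b), after a
global spin flip if necessary. This gives \eqref{eq:Hunif}. Cases (ii) and (iii)
follow directly from parts (b) and (c).
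\end{proof}

\appendix
\section{Global selection for product measures}
We prove Proposition \ref{prop:global}. Let $M_i\in[0,d]$ be the sum of the spins
of particle $i$, and let $\bar M$ and $M^*$ be the mean and the maximum of the
$M_i$. For $\theta\in(0,1]$ put
\[
\Phi=\frac1\theta\log\Big(\frac1N\sum_ie^{\theta M_i}\Big),\qquad
\pi_i=\frac{e^{\theta M_i}}{\sum_je^{\theta M_j}},\qquad
\tilde M=\sum_i\pi_iM_i .
\]
By convexity, $\bar M\le\Phi\le\tilde M\le M^*$. Moreover,
$\Phi\ge M^*-\theta^{-1}\log N$.

Selection replaces particle $i$ by particle $j$ at rate $(M_j-M_i)^+/N$. This
increases $\Phi$ by $\theta^{-1}\log(1+\pi_j-\pi_i)$, where
$0\le\pi_j-\pi_i\le1$. We have $s/2\le\log(1+s)\le s$ on $[0,1]$, and
\[
\frac1N\sum_{i,j}(M_j-M_i)^+(\pi_j-\pi_i)=\tilde M-\bar M .
\]
The drift of $\Phi$ due to selection therefore lies between
$(\tilde M-\bar M)/(2\theta)$ and $(\tilde M-\bar M)/\theta$.

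The MCMC moves raise $M_i$ by one at rate $\lambda r_t(d-M_i)$ and lower it by one
at rate $\lambda(1-r_t)M_i$. As a function of $M_i$, $\Phi$ has first derivative
$\pi_i$ and second derivative in $[0,\theta\pi_i]$. Over a unit step, $\pi_i$
changes by a factor of at most $e$. The drift of $\Phi$ due to these moves
therefore lies between $\lambda(r_td-\tilde M)$ and
$\lambda(r_td-\tilde M)+2\lambda\theta d$.

Let $\epsilon=(d^{-1}\log N)^{1/4}\in(0,1]$. First take $\theta=\epsilon^2$ and use
the two lower bounds. Since $0\le\Phi\le d$, they give
\begin{equation}\label{eq:spread}
\int_0^t\E[M^*_s-\bar M_s]\,ds\le\frac{t\log N}{\theta}+2\theta(1+\lambda t)d
=(2+t+2\lambda t)\,\epsilon^2d .
\end{equation}
Next take $\theta=\epsilon$ and use the two upper bounds:
\[
\frac{d}{ds}\E[\Phi_s]\le\lambda\big(r_sd-\E[\Phi_s]\big)+2\lambda\epsilon d
+\epsilon^{-1}\E[M^*_s-\bar M_s].
\]
Jensen's inequality and Hoeffding's lemma give $\E[\Phi_0]\le d/2+\epsilon d/8$.
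Comparing with the equation for $u_s$ and using \eqref{eq:spread}, we arrive at
\[
\E[\bar M_t]\le\E[\Phi_t]\le d\,u_t+(5+t+2\lambda t)\,\epsilon d .
\]
By symmetry, $\E[X^i_{t,v}]=\E[\bar M_t]/d$ for all $i$ and $v$. \qed

\end{document}
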